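\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}\huge{Equilibrium Selection in Coordination Games with Planned Actions and No Scouting}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} We study games in which prepared actions are executed only by unanimous consent and nobody observes anybody else's plans. With a small probability, drawn once, each player is committed to the cooperative action but slow to get ready. Take any finite common-interest game with positive payoffs, any number of players, and a fixed discount factor above an explicit bound. We construct arbitrarily unlikely trembles of this kind under which, in every Nash equilibrium, rational players execute the payoff-dominant profile immediately. The same holds for the largest equilibrium, if it is strict, of a supermodular game with positive spillovers. For the two-player Stag Hunt, we find the exact threshold for the discount factor. There, selection survives sufficiently weak scouting and, for patient players, costless forced executions. If trembles are rare, perfect scouting destroys it.}

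\section{Introduction}\label{Introduction}

A partner who asks for more time may have a good reason. A lender may still be raising funds, an allied army may still be on the march, and a stag hunter may still be assembling his gear. The longer the delay lasts, the more plausible such explanations become.

To study this inference, we use the protocol of \citet{Kuhle26}. Players prepare actions and scout each other's preparations, and any player can veto execution and send everyone back to the start. For the two-player stag hunt, Kuhle shows that trembles towards the stag, redrawn in every iteration, select the payoff-dominant outcome in the limit of perfect scouting and free revisions. The probability of a tremble stays fixed in this limit, so that a player can afford to wait until he sees one. Kuhle leaves open what happens when perturbations persist.

The present paper shows that, with suitable persistent trembles, the veto selects the payoff-dominant outcome by itself. Players need not observe any plans, the cost of revisions need not vanish, and trembles can be arbitrarily unlikely. Selection is exact, and it holds for any number of players. The trembling players in our model are committed to the cooperative action, but they take a long time to get ready.

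In terms of the fable, the argument has three parts: (i) impatient rational hunters cannot keep missing each other for long; (ii) a hunter who is still waiting at a late date thus concludes that his partner is a slow stag hunter, and offers to hunt the stag; and (iii) once this date is anticipated, nobody settles for a hare one iteration earlier, and cooperation spreads back to the first iteration. The main difficulty is part (i) with three or more players, where no single player can ensure that all consents coincide.

\textit{Organization:} Section \ref{Literature} discusses earlier work. Section \ref{Games} describes the stage games, and Section \ref{Protocol} adds the protocol and the trembles. Section \ref{Two} treats the stag hunt with weak or no scouting. Section \ref{Many} contains our main result, Proposition \ref{Prop Many}, for general games without scouting. It also shows that, in common-interest games, no rare persistent trembles can eliminate the payoff-dominant outcome. Section \ref{Perfect} shows that perfect scouting brings the safe outcome back, and Section \ref{Forced} shows that cheap forcing does not. Section \ref{Discussion} collects open questions.

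\section{Related Literature}\label{Literature}

The closest paper is \citet{Kuhle26}, which builds on \citet{Kuhle24}. We take from it the protocol, the idea of trembles towards the cooperative action, and the model of forced executions. Its selection result rests on the payoff that a player can collect from trembling opponents. That bound becomes vacuous when trembles vanish at given frictions. Our trembling players contribute almost nothing to payoffs. They matter because they determine beliefs after long delays.

A second group of papers obtains efficiency from observable moves that are at least temporarily binding \citep{Kalai81, Gale95, LM97, CKLS14, DI16}. A third relies on forward induction. In \citet{BD92}, a player who can publicly burn money obtains his preferred outcome, but the argument is vulnerable to counter-signals when all players can burn. In \citet{JZB23}, observable delay selects the efficient outcome under iterated weak dominance and small social preferences. A veto also burns surplus. In our main model, however, all players can veto simultaneously, no plan is binding or observed, and the solution concept is Nash equilibrium.

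Our perturbation follows the reputation approach of \citet{KMRW82}. For repeated two-player games of common interest, \citet{AS89} select the efficient outcome among pure equilibria, using types with bounded recall. \citet{CT97} show that, with mixed strategies and equal patience, a small probability of commitment to the efficient action can leave very inefficient equilibria in place. Our results allow for mixed strategies, and the example in Section \ref{Perfect} adapts the idea of Cripps and Thomas. Finding a finite date by which rational players have given way, and reasoning backwards from it, is familiar from reputational bargaining \citep{Myerson91, AG00}. There, demands are public, and a player can end the game by conceding. Neither is true here.

Finally, small perturbations of static coordination games are known to spread by contagion \citep{Rub89, CvD93, KM97}. In $2\times2$ games, this favors the risk-dominant equilibrium. Our contagion runs backwards through time and favors the payoff-dominant one.

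\section{Coordination Games}\label{Games}

Our leading example is the stag hunt in Table \ref{Table}.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{Stag $A$} & \multicolumn{1}{c}{Hare $B$} \\ \cline{2-3}
Stag $A$ & $a, a$ & $c, d$ \\ \cline{2-3}
Hare $B$ & $d, c$ & $b, b$ \\ \cline{2-3}
\end{tabular}
\caption{The stag hunt, where $a>d>b>c>0$.}\label{Table}
\end{table}

In its mixed equilibrium, the probability of $A$ and the payoff are
$$\alpha^*:=\frac{b-c}{(a-d)+(b-c)},\qquad m:=\alpha^*d+(1-\alpha^*)b\in(b,d).$$

More generally, a stage game has $n\ge2$ players, finite action sets $X_i$, and payoffs $u_i(x)\in[\underline u,\bar u]$ with $\underline u>0$. Let $A=(A_1,\dots,A_n)$ be a strict Nash equilibrium, let $a_i:=u_i(A)$, and let $\delta\in(0,1)$ be the discount factor.

\begin{definition}\label{Def Worth}
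The equilibrium $A$ is \textbf{worth waiting for} if all actions other than $A_1,\dots,A_n$ can be deleted one at a time under the following rule. An action $x_i$ may be deleted if it yields less than $\delta a_i$ against every belief over the opponents' undeleted profiles to which it is a best response. Beliefs may be correlated.
\end{definition}

\begin{prop}\label{Prop Examples}
The equilibrium $A$ is worth waiting for in each of the following cases:
\begin{enumerate}
\item[(i)] The game is the stag hunt, and $\delta a>m$.
\item[(ii)] The game has common interests, i.e., $a_i>d_i:=\max_{x\ne A}u_i(x)$ for all $i$, and $\delta>\max_i d_i/a_i$.
\item[(iii)] The game is supermodular, each $u_i$ is nondecreasing in the opponents' actions, the strict equilibrium $A$ is the largest equilibrium, and $\delta a_i>u_i(x_i,A_{-i})$ for all $i$ and $x_i\ne A_i$.
\end{enumerate}
\end{prop}

\begin{proof}
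In (i), $B$ is a best response only if the opponent plays $A$ with probability at most $\alpha^*$, and then it yields at most $m$. Case (ii) is immediate. In (iii), iterated strict dominance leaves only profiles $x\le A$ \citep[Theorem 5]{MR90}. For these, $u_i(x)\le u_i(x_i,A_{-i})<\delta a_i$ whenever $x_i\neq A_i$.
\end{proof}

\section{Planned Actions and Persistent Trembles}\label{Protocol}

Each iteration $t=0,1,2,\dots$ has three stages:
\begin{enumerate}
\item \textit{Preparation:} Players simultaneously prepare actions $x_i\in X_i$.
\item \textit{Scouting:} In the model \emph{without scouting}, players observe nothing. In the stag hunt we also allow for private signals $\hat A$ or $\hat B$ about the opponent's preparation. These are correct with probability $p\ge1/2$ for Player 1 and $q\ge1/2$ for Player 2, independently across players and iterations. Except in Section \ref{Perfect}, $p,q<1$, and we write $L:=\max\{p/(1-p),\,q/(1-q)\}$. Signals are uninformative if $L=1$.
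\item \textit{Execution/Revision:} Players simultaneously choose to execute or to revise. If all execute, the game ends with payoffs $\delta^tu_i(x)$. Otherwise, the next iteration begins. Perpetual revision yields zero.
\end{enumerate}
A player's history consists of his own preparations, signals, and Stage-3 choices. Strategies may be mixed and may depend on this history in any way. There is no public randomization. A player is \emph{pivotal} in iteration $t$ if the game reaches $t$ and all his opponents choose to execute in $t$.

\begin{definition}[Persistent Trembles]\label{Def Trembles}
Before play, each player is independently \textbf{committed} with probability $\varepsilon\in(0,1)$ and \textbf{rational} otherwise. Types are private. A committed Player $i$ always prepares $A_i$ and executes exactly when he is \textbf{ready}. Nobody is ready before iteration $0$. At the start of each iteration, independently of everything else, a committed player who is not ready becomes ready with probability $\kappa\in(0,1)$, and one who is ready ceases to be so with probability $\lambda\in[0,1)$.
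\end{definition}

We study the Nash equilibria of this Bayesian game, so that our selection results also apply to every Perfect Bayesian Equilibrium. Let $s^A$ denote the strategy of always preparing $A_i$ and executing. It is an equilibrium for all rational players to use $s^A$: when all opponents prepare $A_{-i}$, it yields the best available payoff at the earliest available date.

\begin{rem}[Reached Histories]\label{Rem Reached}
For every $t$, all opponents may be committed and become ready for the first time in $t$. Moreover, if $p,q<1$, all signals are possible. Hence every history that is consistent with a player's own strategy is reached with positive probability, and at each of them he may be pivotal. Equilibrium behavior is optimal at all such \emph{reached} histories, and no deviation takes an opponent to an unreached one.
\end{rem}

\section{Selection in the Stag Hunt}\label{Two}

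With two players we set $\lambda=0$. A committed player is then ready from a random date $S$ onwards, where $P(S=t)=\kappa(1-\kappa)^t$. Let
$$\xi:=\frac{1-\delta}{2}\Big(\frac ca\Big)^3 .$$

\begin{lemma}[Late Cooperation]\label{Lemma Two}
Let $\lambda=0$, $\kappa<\xi$, and $L\le1+\xi/3$. In every Nash equilibrium of the stag hunt, there is a date $T$ from which on rational players prepare $A$ and execute at all reached histories.
\end{lemma}

\noindent Appendix \ref{Appendix Two} proves this lemma. It shows that the likelihood of a rational opponent shrinks at rate $\xi$ or faster, whereas the flow of newly ready opponents shrinks only at rate $\kappa$. We now work backwards from $T$.

\begin{prop}[Unique Equilibrium]\label{Prop Two}
Consider the stag hunt with $\delta a>m$, $\lambda=0$, $\kappa<\xi$, and
\begin{equation}\label{Eq L}
L-1<\min\Big\{\frac\xi3,\ \frac{(\delta a-m)(a-d+b-c)}{a(d-b)}\Big\}.
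\end{equation}
For every $\varepsilon\in(0,1)$ and in every Nash equilibrium, rational players prepare $A$ and execute at all reached histories.
\end{prop}

\begin{proof}
By Lemma \ref{Lemma Two}, it suffices to prove the claim for iteration $t$, given that it holds in all later iterations. An opponent who chooses to execute in $t$ is rational or ready, so he will prepare $A$ and execute in $t+1$. A player who follows $s^A$ from $t+1$ on therefore gains $u-\delta a$ from an execution in $t$ that pays $u$. His choices in $t$ have no other effect on his payoff.

\textit{Nobody executes $B$:} Suppose that, at a reached history, a player prepares $B$ and executes with positive probability. Let $\alpha$ be the probability that the opponent has prepared $A$, conditional on such an execution. The player could revise after both signals, so $\alpha d+(1-\alpha)b\ge\delta a$. Equivalently,
\begin{equation}\label{Eq alpha}
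\alpha-\alpha^*\ge\frac{\delta a-m}{d-b}.
\end{equation}
He could also prepare $A$ and keep his Stage-3 rule. This changes the probability that the opponent executes by a factor in $[1/L,L]$, whatever the opponent's history and preparation. Optimality of $B$ thus requires
$$\alpha d+(1-\alpha)b-\delta a\ \ge\ \frac{\alpha}{L}(a-\delta a)-(1-\alpha)L(\delta a-c)\ \ge\ \alpha a+(1-\alpha)c-\delta a-(L-1)a .$$
This says that $(\alpha-\alpha^*)(a-d+b-c)\le(L-1)a$, which contradicts (\ref{Eq L}) and (\ref{Eq alpha}).

\textit{Everybody executes $A$:} An opponent who executes in $t$ has therefore prepared $A$. Executing $A$ gains $a-\delta a>0$ whenever the player is pivotal, which has positive probability after either signal. Revising gains nothing.
\end{proof}

Proposition \ref{Prop Two} holds regardless of which equilibrium is risk dominant, and none of its conditions involves $\varepsilon$. The bound on the discount factor cannot be lowered.

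\begin{prop}[Sharp Threshold]\label{Prop Sharp}
Let $\delta a<m$ and $\lambda=0$. If $\varepsilon$ and $L-1$ are small, there is an equilibrium in which the first iteration approximates the mixed equilibrium of the stag hunt and ends the game whenever both players are rational.
\end{prop}

\begin{proof}
In iteration $0$, let rational players execute after either signal and prepare $A$ with the probability $\alpha$ that solves $(1-\varepsilon)\alpha+\varepsilon\kappa=\alpha^*(1-\varepsilon+\varepsilon\kappa)$. Afterwards they follow $s^A$. Conditional on being pivotal, both preparations yield $m$, whereas a revision yields $\delta a<m$. For $L$ near one, executing remains optimal after each signal.
\end{proof}

\section{Selection with Many Players}\label{Many}

Two problems arise once $n\ge3$. First, a single committed player suffices to explain a delay. Consider a three-player stag hunt in which the stag requires all hunters. If $\lambda=0$ and rational players always execute $B$, a pivotal player assigns probability at most $\varepsilon$ to both opponents being committed, so that $B$ remains optimal for small $\varepsilon$. We therefore let readiness lapse occasionally. The more players are committed, the longer it then takes until all of them are ready at once.

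Second, rational players may miss each other even if each of them chooses to execute frequently. Past failures to agree also correlate their strategies in each other's eyes. The next lemma shows that this cannot go on for long enough to matter.

\begin{lemma}[Late Cooperation with Many Players]\label{Lemma Many}
Let $A$ be any strict equilibrium of the stage game, and suppose that there is no scouting. Fix $\delta,\varepsilon,\lambda\in(0,1)$. For every sufficiently small $\kappa$, there is a date $T$ such that, in every Nash equilibrium, every pure best response of every Player $i$ prepares $A_i$ and executes in iteration $T$.
\end{lemma}

\noindent Appendix \ref{Appendix Many} proves this lemma. It yields our main result.

\begin{prop}[Selection by the Veto Alone]\label{Prop Many}
Consider a finite $n$-player game with positive payoffs, played without scouting. Fix $\delta$, and let $A$ be a strict equilibrium that is worth waiting for. Then there is $\bar\lambda>0$ with the following property. For every $\lambda\in(0,\bar\lambda)$ and $\varepsilon\in(0,1)$, there is $\bar\kappa>0$ such that, for all $\kappa<\bar\kappa$ and in every Nash equilibrium, each rational Player $i$ prepares $A_i$ and executes in iteration $0$.
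\end{prop}

\begin{proof}
The beliefs to which an action is a best response form a compact set. We can thus choose $\bar\lambda$ such that, for $\lambda<\bar\lambda$, the deletions in Definition \ref{Def Worth} remain valid with $\delta(1-\lambda)^{n-1}a_i$ in place of $\delta a_i$, and such that $\delta a_i+n\lambda\bar u<a_i$ for all $i$. Take $\bar\kappa$ and $T$ from Lemma \ref{Lemma Many}, and fix an equilibrium. Suppose that all pure best responses execute $A_i$ in iteration $t+1$. We show that they do so in $t$.

Let $Y_i$ consist of $A_i$ and all actions that some best response of Player $i$ executes in $t$. Take a best response that executes $x_i\ne A_i$ in $t$. Let $\mu$ be the distribution of the opponents' preparations, conditional on Player $i$ being pivotal in $t$. It is concentrated on $\prod_{j\ne i}Y_j$. Since preparations are unobserved, $x_i$ must be a best response to $\mu$. If Player $i$ revised instead, all committed opponents would stay ready with probability at least $(1-\lambda)^{n-1}$, in which case $A$ would be executed in $t+1$. Hence
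$$u_i(x_i,\mu)\ge\delta(1-\lambda)^{n-1}a_i .$$
Among the actions in the sets $Y_i\setminus\{A_i\}$, none can therefore be the first to be deleted. It follows that $Y_i=\{A_i\}$ for all $i$.

A pivotal player thus obtains $a_i$ from executing $A_i$ in $t$, and at most $\delta a_i+n\lambda\bar u<a_i$ from revising. He is pivotal with positive probability, so every best response executes $A_i$ in $t$. Induction from $T$ down to $0$ completes the proof.
\end{proof}

Our trembles lean towards $A$, which raises the question of whether other trembles could select another outcome. In common-interest games they cannot. Call a distribution over execution dates and executed profiles \emph{robust} if, for every $\eta>0$, the following holds for all small $\varepsilon$: whenever each player is independently committed with probability $\varepsilon$ to an arbitrary mixed strategy, some Nash equilibrium generates a distribution within total variation distance $\eta$ of it.

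\begin{coro}\label{Coro Robust}
In a common-interest game without scouting and with $\delta>\max_id_i/a_i$, immediate execution of $A$ is the unique robust outcome.
\end{coro}

\begin{proof}
Proposition \ref{Prop Many} rules out all other outcomes. Now take arbitrary committed strategies, and require rational players to execute $A_i$ in iteration $0$. Pure strategy sets are compact and payoffs are continuous in the product topology, so this restricted game has a mixed equilibrium \citep{Glicksberg52}. In it, Player $i$ obtains at least $\pi a_i$, where $\pi:=(1-\varepsilon)^{n-1}$. An excluded strategy yields at most $\pi\delta a_i+(1-\pi)a_i$, which is smaller if $\pi>1/(2-\delta)$.
\end{proof}

\section{Perfect Scouting}\label{Perfect}

Some restriction on scouting is needed in Proposition \ref{Prop Two}. Holding payoffs, patience, and rare trembles fixed, perfect scouting restores the safe outcome.

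\begin{prop}[Scouting Can Destroy Selection]\label{Prop Perfect}
Consider the stag hunt with $p=q=1$, $\delta b>c$, $\lambda=0$, and any $\kappa$. For all sufficiently small $\varepsilon$, there is a Perfect Bayesian Equilibrium in which $(B,B)$ is executed with probability at least $1-2(1-\delta)b/(a-b)$.
\end{prop}

\begin{proof}
Let $T$ be the first date with $\delta^Ta<b$, and set $v:=\delta^Ta\in[\delta b,b)$. A player who has prepared $B$ is believed to be rational. In \emph{regime $A$}, rational players prepare $A$, execute $(A,A)$, revise when they see $B$, and choose optimally otherwise. This is a continuation equilibrium for all beliefs about types. Once both players are known to be rational, three further continuation equilibria are available: both prepare $B$ and execute only $(B,B)$; both revise until regime $A$ starts at $T$; or both revise forever.

\textit{Strategies:} In iteration $0$, rational players prepare $A$ with probability $\alpha$. The preparations $(A,A)$ start regime $A$, and $(B,B)$ starts the continuation that executes $(B,B)$, in both cases from the current Stage 3 on. A mismatch starts a standoff, which gives way to regime $A$ at $T$. Call the player who prepared $A$ the leader and the other the follower. In iterations $1,\dots,T-1$ of the standoff, the follower prepares $B$, and a rational leader prepares $A$ with probability $\beta:=v/(2a)$. With the leader's preparation listed first, play in the standoff proceeds as follows:
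\begin{itemize}
\item After $(A,B)$, a rational leader revises, and the standoff goes on. The follower's Stage-3 choice matters only against a committed leader, and he makes it optimally.
\item After $(B,B)$, both revise until regime $A$ starts at $T$.
\item After $(A,A)$, regime $A$ starts at once. After $(B,A)$, both revise forever.
\end{itemize}

\textit{First iteration:} Against a rational opponent, $A$ yields $\alpha a+(1-\alpha)v$, and $B$ yields $\alpha v+(1-\alpha)b$. Payoffs against a committed opponent do not depend on $\alpha$. For small $\varepsilon$, indifference thus has a solution $\alpha$, which converges to
$$\alpha_0:=\frac{b-v}{(a-v)+(b-v)}\in\Big(0,\frac{(1-\delta)b}{a-b}\Big)\qquad\text{as }\varepsilon\to0.$$

\textit{Standoff:} In iteration $t$, the leader obtains $\delta^{T-t}a\ge v>c$ from either preparation. He is therefore willing to mix and to veto $(A,B)$. The follower assigns probability $\mu\le\varepsilon/((1-\varepsilon)\alpha\beta^{T})$ to a committed leader. He obtains at least $(1-\mu)v$ from $B$ and at most $(\mu+\beta)a=\mu a+v/2$ from $A$, so $B$ is optimal for small $\varepsilon$. Finally, the probability that $(B,B)$ is executed tends to $(1-\alpha_0)^2>1-2\alpha_0$.
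\end{proof}

Scouting lets players see that both are rational. The belief that drives Lemma \ref{Lemma Two} then disappears, and mutual vetoes can be used to punish attempts at cooperation.

\section{Forced Executions}\label{Forced}

Suppose now that a rational player has a third option in Stage 3. At a cost $\tau\ge0$, he can force the execution of both current plans. Committed players never force. With small trembles that are redrawn in each iteration, costless forcing brings back all three equilibria of the stag hunt, and $\tau>d$ is sufficient for selection \citep{Kuhle26}. Persistent trembles select $(A,A)$ even at $\tau=0$.

\begin{prop}[Cheap Forcing]\label{Prop Forced}
Consider the stag hunt with $0\le\tau<c$ and $\delta(a-\tau)>d$. Let $\xi':=(1-\delta)(c-\tau)/(2a)$, and suppose that $\lambda=0$, $\kappa<\xi'$, and $L\le1+\xi'/3$. For every $\varepsilon\in(0,1)$ and in every Nash equilibrium, rational players prepare $A$ and either execute or force in iteration $0$.
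\end{prop}

\noindent See Appendix \ref{Appendix Two} for the proof. Equilibria exist by \citet{Glicksberg52}. Intuitively, forcing $B$ is redundant if the opponent forces as well, and it wastes an opportunity if he is committed.

\section{Discussion}\label{Discussion}

Unanimous consent has two consequences. It makes delay informative, because rational players are too impatient to produce much of it. It also makes a good outcome tomorrow a reason to refuse a poor one today. Together with a small chance of slow but committed partners, these two forces select the payoff-dominant equilibrium without any observation of plans.

Our results leave three questions open. First, we have treated weak and perfect scouting, and the range in (\ref{Eq L}) is narrow. We do not know where selection breaks down in between. Second, the bound on $\kappa$ is independent of $\varepsilon$ in Proposition \ref{Prop Two}, but not in Proposition \ref{Prop Many}, and we do not know whether this dependence is necessary. Third, our proofs use trembles that are slow and lean towards $A$. Corollary \ref{Coro Robust} shows that no other outcome of a common-interest game survives all rare persistent trembles, but it does not characterize the trembles under which $A$ is the only equilibrium outcome.

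\newpage
\appendix
\section{Proofs of the Results on Two Players}\label{Appendix Two}

\begin{proof}[Proof of Lemma \ref{Lemma Two}]
Fix an equilibrium. Note that $L\le1+(1-\delta)/6\le\delta^{-1/2}$.

\textit{Step 1: Rational players soon choose to execute.} Take a reached history of a rational player at the start of iteration $t$. Let $t+\theta$ be the first iteration from $t$ on in which he chooses to execute. Let $E_A$ denote expectations when his opponent prepares $A$ from $t$ on. We claim that
\begin{equation}\label{Eq soon}
E_A[\delta^\theta]\ge(c/a)^2 .
\end{equation}
Condition on his preparation, signal, and Stage-3 choice in $t$. If he executes, $\theta=0$. If he revises, he could instead execute and, should the game go on, continue as if he had revised. This matters only when he is pivotal, so $c\le aE[\delta^\theta\mid\text{pivotal}]$. Whatever the opponent does, each later signal is at most $L$ times as likely as it is under $A$. Hence
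$$c/a\le E_A[(\delta L)^\theta]\le E_A[\delta^{\theta/2}]\le E_A[\delta^\theta]^{1/2}.$$

\textit{Step 2: Weights.} Let $h$ be a reached history of Player $i$ at the start of iteration $t$, with signals $y_0,\dots,y_{t-1}$. A \emph{state} of the opponent consists of his type, his history, and, if he is committed, his date $S$. Take the probability, given Player $i$'s choices in $h$, that the game reaches $t$ with these signals and this state. Dividing it by $\prod_{s<t}P(y_s\mid A)$ gives the \emph{weight} of the state. Weights are proportional to posterior beliefs. A committed opponent with $S=s\ge t$ has total weight $\varepsilon\kappa(1-\kappa)^s$. Let $r(h)$ be the total weight of rational opponents.

Against a committed opponent, the highest possible continuation payoff is $a\delta^{\max\{S-t,0\}}$, and $s^A$ attains it. Let $\Phi(h)$ be the weighted sum of Player $i$'s equilibrium continuation payoffs over all states, minus the weighted sum of these highest payoffs over the committed states. By (\ref{Eq soon}), $s^A$ yields at least $c(c/a)^2$ against every rational state. Therefore
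\begin{equation}\label{Eq Phi}
(c/a)^3\,a\,r(h)\le\Phi(h)\le a\,r(h).
\end{equation}

\textit{Step 3: The weight of rational opponents decays.} Let $h'$ be a reached successor of $h$, with preparation $x$ and signal $y$. Include the opponent's current preparation in his state. The signal multiplies rational weights by factors in $[1/L,L]$ and leaves committed weights unchanged. Define $\Phi(h,x,y)$ like $\Phi(h)$, using the updated weights. Since $x$ is optimal, $\Phi(h)=\sum_{y'}P(y'\mid A)\Phi(h,x,y')$. Each $\Phi(h,x,y')$ is a maximum over continuation plans, and $y'$ enters the maximand only through the rational weights. The two values thus differ by at most $(L-1/L)\,a\,r(h)\le2(L-1)\,a\,r(h)$.

Let $z$ be the updated weight of the rational states with which plans are executed in $t$, given the Stage-3 choice recorded in $h'$. This choice is optimal, and no execution pays more than $a$, so $\Phi(h,x,y)\le az+\delta\Phi(h')$. We obtain
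$$\Phi(h)\le az+\delta\Phi(h')+2(L-1)\,a\,r(h),\qquad r(h')\le L\,r(h)-z .$$
Set $\Psi:=ar-\delta\Phi$, so that $(1-\delta)ar\le\Psi\le ar$. The last two inequalities and (\ref{Eq Phi}) give
$$\Psi(h')\le\Psi(h)-(1-\delta)\Phi(h)+3(L-1)\,a\,r(h)\le\Psi(h)-\xi a\,r(h)\le(1-\xi)\Psi(h).$$
Initially $\Psi\le a$. Hence every reached history in iteration $t$ satisfies
\begin{equation}\label{Eq decay}
r(h)\le\frac{(1-\xi)^t}{1-\delta}.
\end{equation}

\textit{Step 4: Late iterations.} The opponent with $S=t$ has weight $F_t:=\varepsilon\kappa(1-\kappa)^t$. If preparing $B$ is optimal at $h$, then
$$0\le\Phi(h)\le a\,r(h)-F_t\big(a-\max\{d,\delta a\}\big).$$
If revising is optimal after preparing $A$ and observing $y$, then
$$0\le\Phi(h,A,y)\le aL\,r(h)-F_t(1-\delta)a .$$
Since $\kappa<\xi$, (\ref{Eq decay}) rules out both possibilities for all large $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop Forced}]
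Define weights as above. Let $w(h)$ be the total weight of all states, and let $V(h)$ be the weighted continuation payoff. All payoffs lie in $[0,a]$, and forcing guarantees $V\ge(c-\tau)w$. Step 3, with $(w,V,\xi')$ in place of $(r,\Phi,\xi)$ and with $z$ counting all executed states, yields $w(h)\le(1-\xi')^t/(1-\delta)$. A player who has not yet forced has $w(h)\ge\varepsilon(1-\kappa)^t$. Since $\kappa<\xi'$, rational players have no reached histories in late iterations.

We show by backward induction that rational players prepare $A$ and do not revise at any reached history. This is vacuous for large $t$. Suppose that it holds in $t+1$, so that every opponent who is still present in $t+1$ prepares $A$.

First, nobody forces $B$ in $t$. The player could revise and then force $A$ in $t+1$. If the opponent forces in $t$, this leads to the same execution and saves $\tau$. Otherwise, which has positive probability, it yields $\delta(a-\tau)>d$.

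Second, nobody executes $B$ in $t$. Revising, with an unchanged continuation, makes a difference only if the opponent chooses to execute. That opponent is rational or ready, so revising yields at least $\delta(a-\tau)>d$. Hence an opponent who executes or forces in $t$ has prepared $A$. It follows that, after preparing $A$, executing is strictly better than revising.

Finally, suppose that a player prepares $B$ and revises. Let him prepare $A$, execute, and continue as if he had not deviated. Against committed opponents this is weakly better, and strictly so against ready ones. Against a rational opponent, the old payoff is $d$ or $\delta(a-\tau I)$, and the new payoff is $a$ or $\delta(a-\tau I)$. Here $I$ indicates whether the player would force in $t+1$. It can be taken to be the same in both cases, because the opponent's preparations in $t$ and $t+1$ are unaffected. Since $d<\delta(a-\tau)$, the deviation is profitable.
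\end{proof}

\section{Proof of the Result on Many Players}\label{Appendix Many}

We use the inequality of \citet{LW49}, in its version for product measures \citep{Finner92}. Let $\nu=\nu_1\times\dots\times\nu_k$ be a product of $k\ge2$ probability measures, and let $D_i$ be a measurable set of profiles $s_{-i}$. Then $M:=\{s:s_{-i}\in D_i\text{ for all }i\}$ satisfies $\nu(M)^{k-1}\le\prod_i\nu_{-i}(D_i)$. In particular,
\begin{equation}\label{Eq LW}
\nu(M)^{(k-1)/k}\le\sum_i\nu_{-i}(D_i).
\end{equation}

\begin{proof}[Proof of Lemma \ref{Lemma Many}]
Without scouting, a pure strategy amounts to a sequence $s_i$, where $s_i(t)$ is either ``revise'' or the action that Player $i$ prepares and executes in $t$. An equilibrium is a profile of distributions $\nu_i$ that are concentrated on best responses. Draw $s_i$ from $\nu_i$ for every player, independently of types and readiness. Let $R$ be the set of rational players, and let $\sigma$ be the execution date. Set
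$$T:=\big\lfloor\tfrac12(\lambda/\kappa)^{n-1}\big\rfloor .$$
We take $\kappa<1-\lambda$ to be small. Constants in $O(\cdot)$ depend only on the stage game, $\delta$, $\varepsilon$, and $\lambda$. A committed player is ready in any given iteration with probability at least $\kappa$, conditional on the past. Unconditionally, this probability is at most $\kappa/\lambda$, by induction on $t$.

The proof tracks executions that involve at least two rational players. Let
$$f_t:=P(\sigma=t,\ |R|\ge2),\qquad g_t:=\sum_{l\ge0}\delta^lf_{t+l}.$$
Let $g_t(s_i)$ be the same discounted sum, given that Player $i$ is rational and uses $s_i$. Then $(1-\varepsilon)\int g_t(s_i)\,d\nu_i\le g_t$.

\textit{Step 1: Three properties of best responses.} Let $s_i$ be a best response. Replacing $s_i(t)$ by $A_i$ matters only if Player $i$ is pivotal in $t$, which has positive probability.

Choose an integer $W$ with $\delta^W\bar u<\underline u$. If $s_i$ revised in $t,\dots,t+W-1$, the replacement would be profitable. Hence
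\begin{equation}\label{Eq window}
s_i\text{ executes at least once in any }W\text{ consecutive iterations.}
\end{equation}

If all opponents are committed and $s_i(t)\ne A_i$, the replacement gains at least some constant $\Delta>0$ for a pivotal player, because $A$ is strict and $\delta<1$. If some opponent is rational, it secures at least $\underline u$ for a pivotal player, and the expected payoff that it gives up on this event is at most $\bar u\,g_t(s_i)$. Two conclusions follow.

First, the probability that Player $i$ is pivotal in $t$ and some opponent is rational is at most $Kg_t(s_i)$, where $K:=\bar u/\underline u$. This also holds trivially if $s_i(t)=A_i$. Integrating over $s_i$ gives
\begin{equation}\label{Eq pivotal}
P(i\in R,\ |R|\ge2,\ i\text{ is pivotal in }t)\le Kg_t .
\end{equation}

Second, let $t\le T$. The probability that $n-1$ committed players have been ready simultaneously before $t$ is at most $T(\kappa/\lambda)^{n-1}\le1/2$. With probability at least $(\varepsilon\kappa)^{n-1}/2$, all opponents are thus committed and Player $i$ is pivotal in $t$. With $\gamma:=\Delta\varepsilon^{n-1}/(2\bar u)$, we obtain
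\begin{equation}\label{Eq pressure}
s_i(t)\ne A_i\ \Longrightarrow\ g_t(s_i)\ge\gamma\kappa^{n-1}\qquad(t\le T).
\end{equation}
By Markov's inequality,
\begin{equation}\label{Eq Markov}
\nu_i\big(s_i(t)\ne A_i\big)=O\big(\min\{1,\kappa^{1-n}g_t\}\big)\qquad(t\le T).
\end{equation}

\textit{Step 2: Executions cannot be spread evenly over time.} We show that
\begin{equation}\label{Eq spread}
\sum_{t\ge0}\min\{1,\kappa^{1-n}g_t\}=O\big(\kappa^{1-n+1/3}\big).
\end{equation}
Condition on $R=C$, where $k:=|C|\ge2$. For $i\in C$, an \emph{$i$-line} $\ell$ is a strategy profile of the players in $C\setminus\{i\}$. Let $r_t(\ell):=P(\sigma\ge t\mid R=C,\ell)$, and let $\eta:=(1-\delta)/(2nK)$. In iteration $t$, call the line
\begin{itemize}
\item \emph{spent} if $r_t(\ell)\le\kappa$;
\item \emph{slow} if it is not spent and $r_t(\ell)-r_{t+1}(\ell)<\eta\kappa^{n-k}r_t(\ell)$;
\item \emph{fast} otherwise.
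\end{itemize}
Each profile $s_C$ lies on $k$ lines. We split $f_t$ according to whether one of them is spent, one of them is slow, or all of them are fast.

\emph{Spent lines.} Once a line is spent, all remaining executions on it have conditional probability at most $\kappa$. The contribution $e_t$ of spent lines to $f_t$ thus satisfies $\sum_te_t\le n\kappa$.

\emph{Slow lines.} An execution on an $i$-line requires that all players in $C\setminus\{i\}$ execute in $t$. On such a line, Player $i$ is pivotal with probability at least $\kappa^{n-k}r_t(\ell)$. If the line is slow, the probability of an execution is at most $\eta$ times the probability that he is pivotal. Summing over $C$ and $i$ and using (\ref{Eq pivotal}), slow lines contribute at most $n\eta Kg_t=(1-\delta)g_t/2$.

\emph{Fast lines.} Whenever a line is fast, $r_t(\ell)$ exceeds $\kappa$ and falls by a fraction of at least $\eta\kappa^{n-k}$. A line is therefore fast at most $1+\log(1/\kappa)/(\eta\kappa^{n-k})$ times. Let $M_t^C$ be the set of profiles $s_C$ whose $k$ lines are all fast in $t$, and let $\nu_C:=\prod_{i\in C}\nu_i$. Summing (\ref{Eq LW}) over $t$ gives
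\begin{equation}\label{Eq fast}
\sum_t\nu_C(M_t^C)^{(k-1)/k}=O\big(\kappa^{k-n}\log(1/\kappa)\big).
\end{equation}
An execution also requires that the $n-k$ committed players are ready. These profiles thus contribute at most $b_t^C:=(\kappa/\lambda)^{n-k}\nu_C(M_t^C)$ to $f_t$.

Together, $f_t\le e_t+(1-\delta)g_t/2+\sum_Cb_t^C$. Substitute this into $g_t=f_t+\delta g_{t+1}$ and iterate, using that $g_t\le1$. With $\hat\delta:=2\delta/(1+\delta)<1$,
$$g_t\le2\sum_{l\ge0}\hat\delta^{\,l}\Big(e_{t+l}+\sum_Cb^C_{t+l}\Big).$$
The function $\min\{1,x\}$ is subadditive, and it is bounded by $x^\beta$ for every $\beta\in(0,1]$. With $\beta=1$, the terms in $e$ contribute $O(\kappa^{2-n})$ to the sum in (\ref{Eq spread}). With $\beta=(k-1)/k\ge1/2$ and (\ref{Eq fast}), the terms in $b^C$ contribute
$$O\big(\kappa^{(1-k)\beta}\,\kappa^{k-n}\log(1/\kappa)\big)=O\big(\kappa^{1-n+\beta}\log(1/\kappa)\big).$$
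This proves (\ref{Eq spread}).

\textit{Step 3: Frequent revisions die out.} Divide the iterations before $T$ into $n+2$ consecutive blocks of length $N:=\lfloor T/(n+2)\rfloor$, ignoring any remainder. Note that $N$ is of order $\kappa^{1-n}$. Call a strategy \emph{obstructive} in a block if it revises more than $N/(4nW)$ times in that block. Let $\rho_j$ be the maximum over $i$ of the $\nu_i$-probability of being obstructive in block $j$. By (\ref{Eq Markov}), (\ref{Eq spread}), and Markov's inequality,
$$\rho_1=O(\kappa^{1/3}).$$

Suppose that $|R|\ge2$, that all rational players use best responses, and that at most one of them is obstructive in block $j$. By (\ref{Eq window}), even an obstructive player executes at least $N/(2W)$ times in the block. The other rational players revise at most $N/(4W)$ times in total. All rational players therefore execute simultaneously at least $N/(4W)$ times. On each such occasion, all committed players are ready with conditional probability at least $\kappa^{n-2}$. The game thus outlasts the block with probability at most
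$$\zeta:=\exp\big(-\kappa^{n-2}N/(4W)\big),$$
which vanishes faster than any power of $\kappa$.

Strategies are drawn independently, so two or more of them are obstructive in block $j$ with probability at most $n^2\rho_j^2$. The sum of $g_t$ over all $t$ after block $j$ is thus at most $(n^2\rho_j^2+\zeta)/(1-\delta)$. Applying (\ref{Eq Markov}) and Markov's inequality to block $j+1$ yields
$$\rho_{j+1}=O(\rho_j^2+\zeta).$$
Since $2^{n+1}/3\ge n$, we obtain $\rho_{n+2}=O(\kappa^n)$.

\textit{Step 4: Every best response cooperates at $T$.} Let $s_i$ be any best response. With probability at least $1-n\rho_{n+2}$, none of the opponents is obstructive in the last block. The bound $\zeta$ of Step 3 then applies, whether or not $s_i$ is obstructive. Hence
$$g_T(s_i)\le n\rho_{n+2}+\zeta=O(\kappa^n).$$
For small $\kappa$, this is less than $\gamma\kappa^{n-1}$, and (\ref{Eq pressure}) gives $s_i(T)=A_i$.
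\end{proof}

\newpage
\end{document}
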